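\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsfonts,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

\title{A Round Hierarchy for Coded Shuffling with Pre-set Placement: No Fixed Number of Rounds Replaces the Master Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shuffle phase of MapReduce-type tasks with a pre-set placement, independent uniform intermediate values, and output functions that each depend on one file. This is the embedded index coding problem. A Master node that maps all files can serve the edge nodes by a single broadcast, and we ask whether the edge nodes can do nearly as well on their own by talking for several rounds. For linear schemes, extra rounds are useless, and Porter and Wootters showed that the Master node saves at most a factor of two. We prove that for general schemes every additional round can save an unbounded factor. For all $\nu$ and $C$ there is a task for which some zero-error scheme with $\nu+1$ rounds is $C$ times shorter than every scheme with $\nu$ rounds. The converse covers nonlinear and randomized schemes, intermediate values of any length, and vanishing error. Each output function in these tasks is computed by a single node. It follows that no fixed number of rounds brings the edge nodes within a constant factor of a master-aided system on all tasks. The proof is a round elimination argument. It hides the local data of each node behind nonlinear index codes whose broadcasts must be heard before the data can be used.
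\end{abstract}

\section{Introduction}

In a MapReduce computation \cite{MapReduce}, the nodes first turn their files into intermediate values and then deliver these values to the nodes that need them. On a broadcast network, coding can shorten this Shuffle phase considerably.

Li \emph{et al.} \cite{CDC} determined the optimal load when the file placement can be designed and the output functions are assigned symmetrically. Yu \emph{et al.} \cite{Yu} added helper nodes, which map files but compute no output. Prakash \emph{et al.} \cite{Graph} treated tasks in which an output depends on only some of the files. Wang and Wu \cite{Preset} treated placements and assignments that are fixed in advance. In all of these works, a node forms its message from its local values alone, so the Shuffle phase has one round.

Chen and Wu \cite{ChenWu} asked how much a Master node with its own storage can add. Suppose that it maps all files, that the computation load of the $K$ edge nodes is an integer $r\ge1$, and that each output is computed once. Their sequential scheme then lowers the load from $\frac1r(1-\frac rK)$ to $\frac1{r+1}(1-\frac rK)$, a factor of at most two. Porter and Wootters \cite[Theorem 4]{PW} proved that two is also the limit for every pre-set placement, provided that the codes are linear. Haviv \cite{Haviv} found a quadratic gap when each receiver may listen to only one sender. Without such restrictions the factor two need not be the answer, because nonlinear index codes can be far shorter than linear ones \cite{LS,BKL}. A fair comparison must also let the edge nodes react to what they hear. Round hierarchies are classical for computing functions of distributed inputs \cite{NW}, and interaction helps in exchanging correlated data at finite blocklength \cite{TVW}. In our setting, however, the values are independent, the demands are known beforehand, and each demanded value is already held by some node.

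In this paper we show that the Shuffle phase nevertheless has an infinite round hierarchy, with an unbounded gap at every level. For every $\nu$ and $C$ we construct a task on which $\nu+1$ rounds beat $\nu$ rounds by a factor $C$. A Master node that maps all files needs no rounds to produce the same transcript, so its gain over $\nu$-round schemes is unbounded for every $\nu$. The tasks have a pre-set placement, each output depends on one file, and the task depends on $\nu$ and $C$.

The proof has two new parts. The first is a family of index coding problems, which we call locks, whose receivers cannot summarize their side information before they hear the broadcast. The second is a product construction that uses locks to delay any task by one round. Several tools are borrowed. Amplifying an index coding gap by lexicographic powers is due to Blasiak, Kleinberg and Lubetzky \cite{BKL}. Obtaining an index code from translates of a storage code comes from \cite{Alon,Mazumdar}. Conditional independence as an obstacle to common information appears in \cite{MM}. We also use conditionally independent copies as in \cite{ZY}, the pinning argument of \cite{Montanari,RT}, and the random binning method of \cite{OSRB}. The general plan of eliminating one round at a time goes back to \cite{MNSW}.

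\section{Problem Formulation}

Write $[n]=\{1,\ldots,n\}$. All random variables take finitely many values, and logarithms are to base two. A \emph{task} has $K$ edge nodes on a noiseless broadcast network, $N$ files and $Q=N$ output functions. Output $e\in[N]$ depends only on file $e$, through an intermediate value $v_e\in\{0,1\}^T$. The values $v_1,\ldots,v_N$ are independent and uniform. The length $T$ is not part of the task. A large $T$ models long values or large batches of files.

\subsubsection{Map phase}
Node $k$ maps a pre-set collection $\mc M_k\subseteq[N]$ of files and obtains $v_{\mc M_k}=(v_e:e\in\mc M_k)$. We say that it \emph{holds} these values.

\subsubsection{Shuffle phase}
In each round of a \emph{$\nu$-round scheme}, all nodes broadcast simultaneously. The message of node $k$ has a length fixed in advance, possibly zero. It is an arbitrary function of $v_{\mc M_k}$, the messages of earlier rounds, and shared randomness independent of the values. The list $\Pi$ of all messages is the \emph{transcript}, and $|\Pi|$ is its length in bits.

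\subsubsection{Reduce phase}
Node $k$ is assigned a pre-set collection $\mc W_k\subseteq[N]\setminus\mc M_k$ of outputs. It must recover $v_{\mc W_k}$ from $\Pi$, $v_{\mc M_k}$ and the shared randomness. Throughout, $|\mc W_k|\le1$, and each output is assigned to exactly one node. This is the case $s=1$ of \cite{CDC,ChenWu}, with helper nodes allowed. A scheme has error at most $\epsilon$ if each node fails with probability at most $\epsilon$. We put $\mc N_k=\mc M_k\cup\mc W_k$.

\begin{Definition}[Communication Time]
$L^*_\nu$ is the limit, as $\epsilon\to0$, of the infimum of $|\Pi|/(NT)$ over all $T$ and all $\nu$-round schemes with error at most $\epsilon$. The quantity $L^*_{\mathrm S}$ is defined in the same way for one-round schemes with an additional Master node that maps all $N$ files. For the parallel implementation of \cite{ChenWu}, $L^*_{\mathrm P}$ is defined like $L^*_{\mathrm S}$, with $|\Pi|$ replaced by the larger of the Master node's length and the edge nodes' total length.
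\end{Definition}

We say that a scheme has \emph{length $l$} if it is deterministic, has zero error, and sends at most $l$ bits when $T=1$. Applied bit by bit, it sends at most $lT$ bits for every $T$.

The induction needs a converse for a larger class of schemes. In an \emph{informed protocol}, the messages of node $k$ are deterministic functions of earlier rounds and of $v_{\mc N_k}$. The encoder thus sees the value that its own decoder needs. Decoding is not required, but the remaining uncertainty is charged:
\begin{equation}\label{eq:cost}
\mathrm{cost}=|\Pi|+\sum_{k}H(v_{\mc W_k}\mid \Pi,v_{\mc M_k}).
\end{equation}
We call the $k$-th term of the sum the \emph{equivocation} of node $k$.

\begin{Definition}[Hard Task]
Let $\nu\ge0$ and $\mu,\gamma>0$. Consider informed protocols that consist of any finite number of preliminary rounds carrying at most $\gamma T$ bits in total, followed by $\nu$ unrestricted rounds. A task is $(\nu,\mu,\gamma)$-hard if, for every $T$, every such protocol has cost at least $\mu T$.
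\end{Definition}

\begin{Definition}[Lock]
A lock with $F$ messages and length $\Lambda$ consists of sets $\mc Z_f\subseteq[F]\setminus\{f\}$, $f\in[F]$, and an encoder $\{0,1\}^F\to\{0,1\}^\Lambda$. For every input $w$ and every $f$, the bit $w_f$ must be determined by the codeword and $w_{\mc Z_f}$. We call $w_{\mc Z_f}$ the key of message $f$.
\end{Definition}

\section{Main Results}

\begin{Theorem}\label{th:main}
For all integers $\nu,C\ge1$ there are a task, an integer $l\ge1$ and an $\epsilon>0$ with the following properties.
\begin{enumerate}
\item The task has a $(\nu+1)$-round scheme of length $l$.
\item For every $T$, every $\nu$-round scheme with error at most $\epsilon$ sends at least $ClT$ bits.
\end{enumerate}
In particular, $L^*_\nu\ge C\,L^*_{\nu+1}>0$.
\end{Theorem}

\begin{proof}
The $K$-node task of Example 1 in Section \ref{sec:ex} is $(0,K/2,1/2)$-hard and has a one-round scheme of length $2$. Take $K=8^{\nu+1}C$ and apply Theorem \ref{th:step} below $\nu$ times. Each application divides the ratio of hardness to length by $8$. The result is a $(\nu,\mu,\gamma)$-hard task with a $(\nu+1)$-round scheme of length $l$, where $\mu=2Cl$.

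Consider a $\nu$-round scheme with error at most $\epsilon\le1/2$. By Fano's inequality, its total equivocation given the shared randomness is at most $N(h_2(\epsilon)+\epsilon)T$, where $h_2$ is the binary entropy function. Choose $\epsilon$ so that this is at most $\mu T/2$, and fix a value of the randomness for which the same bound holds. Hardness gives $|\Pi|\ge\mu T/2=ClT$. Finally, $L^*_{\nu+1}\ge1/N$, since some node must learn a value that it does not hold.
\end{proof}

A Master node that maps all files can compute the whole transcript of the $(\nu+1)$-round scheme and send it at once. This gives the following corollary.

\begin{Corollary}
For all integers $\nu,C\ge1$ there is a task with $L^*_\nu\ge C\,L^*_{\mathrm S}\ge C\,L^*_{\mathrm P}>0$.
\end{Corollary}

\begin{Remark}
Nonlinearity is necessary. If all encoders are linear over one field, each message is a function of local values plus a function of earlier messages. Everyone can compute the second summand, so sending only the first gives a one-round scheme with the same number of bits.
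\end{Remark}

\begin{Theorem}\label{th:step}
Suppose that a task $\mc T$ is $(\nu,\mu,\gamma)$-hard and has a $(\nu+1)$-round scheme of length $l\ge1$. Then there are a task $\mc T'$, an integer $m\ge1$ and a $\gamma'>0$ such that $\mc T'$ is $(\nu+1,m\mu/4,\gamma')$-hard and has a $(\nu+2)$-round scheme of length $2ml$.
\end{Theorem}

\begin{proof}
Section \ref{sec:scheme} gives the task and its scheme. Appendix \ref{app:step} proves the converse, using the next theorem.
\end{proof}

\begin{Theorem}\label{th:lock}
For every integer $\Gamma\ge1$ there are positive integers $\Lambda,F_0$ and a $\gamma_0\in(0,1]$ such that, for every positive multiple $F$ of $F_0$, some lock with $F$ messages and length $\Lambda$ has the following property.

Let $W=(W_1,\ldots,W_F)$ have independent components. Let $X$ be any random variable, $\Omega$ a function of $X$, and $U_f$ a function of $(W_{\mc Z_f},\Omega)$ for each $f$. If $u>0$ and
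\begin{equation}\label{eq:budget}
I(X;W)\le\Gamma\Lambda u,\qquad I(\Omega;W)\le\gamma_0u,
\end{equation}
then at most $F/2$ indices $f$ satisfy both
\begin{equation}\label{eq:served}
H(U_f)\le\Gamma u\qquad\text{and}\qquad I(W_f;X,U_f)\ge u/\Gamma .
\end{equation}
\end{Theorem}

\begin{proof}
The lock is built in Section \ref{sec:lock}. The property is proved in Appendices \ref{app:ineq} and \ref{app:lock}.
\end{proof}

\begin{Remark}
The variable $X$ is any substitute for the codeword of the lock, and may carry $\Gamma$ times as many bits. The variable $U_f$ is a short summary of the $f$-th key, prepared with the little advice contained in $\Omega$ but without $X$. For at least half of the messages, no such summary reveals even a $1/\Gamma$ fraction of a message of size $u$.
\end{Remark}

\section{Illustrative Examples}\label{sec:ex}

\noindent\textbf{Example 1 (the base task).}
Let $N=K\ge2$, $\mc W_k=\{k\}$ and $\mc M_k=[K]\setminus\{k\}$. Node $1$ sends $v_2\oplus\cdots\oplus v_K$ and node $2$ sends $v_1$. This is a one-round scheme of length $2$. A transcript of at most $T/2$ bits leaves every node with equivocation at least $T/2$. Hence the task is $(0,K/2,1/2)$-hard.

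\noindent\textbf{Example 2 (why a linear lock causes no delay).}
Suppose that a node should send $v\oplus v'$. We try to delay it by giving it only keys $y,y'$, while other nodes broadcast $x=v\oplus y$ and $x'=v'\oplus y'$. The node need not wait. It sends $y\oplus y'$ in the same round, and everyone computes $v\oplus v'$.

Now suppose that the key is a pair $(a,y)$ and that $v=x_2\oplus\psi(a,y\oplus x_1)$. Here $(x_1,x_2)$ is the broadcast, $a$ and $y$ are much longer than $v$, and $\psi$ is nonlinear. The useful part of the key depends on $x_1$, which suggests that the node must wait. This is only a motivation, since a scheme may replace the intended broadcast by another one. Theorem \ref{th:lock} rules out all short replacements at once.

\section{General Achievable Scheme}\label{sec:scheme}

\subsection{The Lock}\label{sec:lock}

Given $\Gamma$, put
\[
\Theta=2\Gamma^2,\quad R=32\Theta,\quad P=8\Theta,\quad M=8\Theta R(P+1)^R,\quad J=1+R+M .
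\]
Let $\mc J=\{\sa,\sfb_1,\ldots,\sfb_R,\sfc_1,\ldots,\sfc_M\}$ be a set of $J$ labels.

\subsubsection{An auxiliary source}
Let $\xi_{\sfc_1},\ldots,\xi_{\sfc_M}$ be independent uniform signs, and let $\theta=1/(4M)$. Given these signs, let $(\xi_\sa,\xi_\sfb)$ equal $(x,y)\in\{\pm1\}^2$ with probability
\[
\tfrac14\Big(1+\theta(x+y)\sum_i\xi_{\sfc_i}+\theta^2xy\Big)>0 .
\]
Set $\xi_{\sfb_1}=\cdots=\xi_{\sfb_R}=\xi_\sfb$. Given only $\xi_{\sfc_i}=c$, this probability is $(1+\theta xc)(1+\theta yc)/4$. Without conditioning it is $(1+\theta^2xy)/4$. Thus each $\xi_j$ is a uniform sign, and
\begin{equation}\label{eq:source}
I(\xi_\sa;\xi_\sfb\mid\xi_{\sfc_i})=0\ \text{ for all }i,\qquad \kappa\triangleq I(\xi_\sa;\xi_\sfb)>0 .
\end{equation}
For $\mc I\subseteq\mc J$ let $t(\mc I)=|\mc I|-H(\xi_{\mc I})$. Then $t(\mc I\cup\{j\})-t(\mc I)=I(\xi_j;\xi_{\mc I})$ for $j\notin\mc I$, and $1\le t(\mc J)\le J-1$. Put
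\[
\delta=\frac{\kappa}{256J},\qquad d=\lceil\Theta/\delta\rceil,\qquad \eta=\frac1{4Jd}.
\]

\subsubsection{A short nonlinear code}
For an integer $n$, let $\mc E=\mc J\times[n]$, $\mc E_{\mc I}=\mc I\times[n]$, $\mc E_j=\{j\}\times[n]$ and $\lambda=\lfloor n(t(\mc J)+\eta)\rfloor$. For $j\notin\mc I$, let $\mc F(j,\mc I)$ be what remains of $\mc E_j$ after its first $\min\{n,\lfloor n(H(\xi_j|\xi_{\mc I})+\eta)\rfloor\}$ positions are removed. Let $\mc S(j,\mc I)=\mc E_{\mc I}\cup(\mc E_j\setminus\mc F(j,\mc I))$. Note that
\begin{equation}\label{eq:Fsize}
|\mc F(j,\mc I)|\ge n\big(I(\xi_j;\xi_{\mc I})-\eta\big),\qquad n\le\lambda\le nJ .
\end{equation}

\begin{Lemma}\label{lem:code}
For large $n$ there is a map $\Phi:\{0,1\}^{\mc E}\to\{0,1\}^\lambda$ such that, for all $j\notin\mc I$, the bits $w_{\mc F(j,\mc I)}$ are a function of $\Phi(w)$ and $w_{\mc S(j,\mc I)}$.
\end{Lemma}

\begin{proof}
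Call a tuple $(x_j)_{j\in\mc J}$ of $n$-sign strings typical if, for every $\mc I$, the probability of $x_{\mc I}$ under $n$ independent copies of the source lies between $2^{-n(H(\xi_{\mc I})+\eta/4)}$ and $2^{-n(H(\xi_{\mc I})-\eta/4)}$. By the law of large numbers there are at least $(1-o(1))2^{n(H(\xi_{\mc J})-\eta/4)}$ typical tuples. For a given $x_{\mc I}$, at most $2^{n(H(\xi_j|\xi_{\mc I})+\eta/2)}$ strings $x_j$ occur with it in typical tuples. Call these the candidates.

Relabel each component $j$ by an independent random bijection onto $\{0,1\}^{\mc E_j}$. Discard a typical tuple if, for some $(j,\mc I)$, the label of another candidate agrees with the label of $x_j$ outside $\mc F(j,\mc I)$. This has probability at most $J2^J2^{1-n\eta/2}$. So for large $n$, some relabeling leaves a set $\mc C\subseteq\{0,1\}^{\mc E}$ of at least $2^{n(H(\xi_{\mc J})-\eta/2)}$ words. On $\mc C$, the bits in $\mc S(j,\mc I)$ determine those in $\mc F(j,\mc I)$.

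Take $\lceil nJ2^{nJ}/|\mc C|\rceil$ independent random translates of $\mc C$. The expected number of words that they miss is at most $2^{nJ}\exp(-nJ)<1$, so some choice covers $\{0,1\}^{\mc E}$. For large $n$ there are at most $2^\lambda$ translates. Let $\Phi(w)$ name one that contains $w$. The decoder subtracts the shift, decodes in $\mc C$, and adds the shift back.
\end{proof}

Fix such $n$ and $\Phi$. A \emph{rule} is a pair $(\mc S,y)$, with $\mc S\subseteq\mc E$ and $y\in\mc E\setminus\mc S$, such that $w_y$ is a function of $(\Phi(w),w_{\mc S})$.

\subsubsection{The tree}
Consider the tree whose vertices are the strings over $\mc E$ of length at most $d$. A \emph{path} is a sequence $p=((\mc S_1,y_1),\ldots,(\mc S_i,y_i))$ of rules with $0\le i\le d$. It is \emph{full} if $i=d$. It ends at the vertex $x(p)=y_1\cdots y_i$. Its \emph{known leaves} are the leaves at or below the vertices $y_1\cdots y_{h-1}y$ with $h\le i$ and $y\in\mc S_h$.

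Let $F_p$, for full paths $p$, be nonnegative integers with sum $F$. They are chosen in Appendix \ref{app:lock}. Place $F_p$ messages \emph{of type $p$} on the leaf $x(p)$. The key of a message of type $p$ consists of all messages on the known leaves of $p$ and all other messages on $x(p)$.

To encode, give each leaf the XOR of its messages. A vertex of height $h\ge1$ receives $\lambda^h$ bits, obtained by applying $\Phi$ to the $i$-th bits of its children for each $i\le\lambda^{h-1}$. The codeword is the string at the root, so $\Lambda=\lambda^d$. A holder of the key descends along $p$. At step $h$ it computes the strings of the children in $\mc S_h$ and deduces the string of the child $y_h$. At the leaf it removes the other messages. Hence this is a lock.

\subsection{The Delayed Task}\label{sec:task}

Let $\mc T$ be as in Theorem \ref{th:step}, with $K$ nodes and $N$ files, and let $\tau=\sum_k|\mc N_k|$. Apply Theorem \ref{th:lock} with an integer
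\begin{equation}\label{eq:Gamma}
\Gamma\ge\max\{\tau\mu+1,\ 4K/\gamma\}
\end{equation}
to obtain $\Lambda,F_0,\gamma_0$. Choose a multiple $g$ of $F_0$ with $g\ge4\mu/\gamma$, and take the lock with $F=\tau\Lambda g$ messages.

Define the sets of \emph{positions}
\[
\mc P_k=\{(e,k,j):e\in\mc N_k,\ j\in[g]\},\qquad \mc P=\bigcup_k\mc P_k,
\]
so that $|\mc P|=\tau g$. A \emph{point} is an element $z$ of the grid $\mc P^F$. A \emph{line} $\ell$ in direction $f\in[F]$ is obtained by fixing all coordinates except $z_f$. Each direction has $D=(\tau g)^{F-1}$ lines.

The task $\mc T'$ has one value $v(f,\ell,e,j)$ for each direction $f$, line $\ell$ in that direction, $e\in[N]$ and $j\in[g]$. Each point $z$ names $F$ of these values. If $z_f=(e,k,j)$ and $\ell$ is the line through $z$ in direction $f$, we put $v_f(z)=v(f,\ell,e,j)$. The \emph{$f$-key at $z$} is $(v_{f'}(z):f'\in\mc Z_f)$. There are two kinds of edge nodes.
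\begin{itemize}
\item The \emph{owner} of a point $z$ holds $v_1(z),\ldots,v_F(z)$ and needs nothing.
\item For each $f,\ell$, $k\in[K]$ and $j\in[g]$ there is a \emph{worker} $(f,\ell,k,j)$. It holds the $f$-keys at all points $z\in\ell$ with $z_f\in\mc P_k$, with one exception. If $\mc W_k=\{e\}$, it lacks the key at position $(e,k,j)$, and it needs $v(f,\ell,e,j)$. If $\mc W_k$ is empty, it needs nothing.
\end{itemize}
Every value is needed by exactly one node. Workers with different $k$ reach the same value through different points, and hence through independent keys. The converse relies on this.

\subsection{Overall Communication Time}

In the first round, each owner broadcasts the codeword of the lock for its $F$ values. For $T=1$ this takes $\Lambda\tau gD=FD$ bits. Worker $(f,\ell,k,j)$ then decodes $v(f,\ell,e,j')$ for all $e\in\mc N_k$ and $j'\in[g]$, except for the value that it needs.

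In the next $\nu+1$ rounds, each line runs the scheme for $\mc T$ on the sums $\bar v_e=\bigoplus_{j}v(f,\ell,e,j)$. Worker $(f,\ell,k,1)$ sends the messages of node $k$. Every worker $(f,\ell,k,j)$ knows $\bar v_{\mc M_k}$, so it recovers $\bar v_{\mc W_k}$ and removes the $g-1$ summands that it knows. With $m=FD$, the length is at most $m+ml\le2ml$.

\section{Conclusions and Future Direction}

For pre-set placements, each additional Shuffle round can save an unbounded factor. A Master node that maps all files can therefore be worth an unbounded factor against any fixed number of rounds. Neither effect is visible with linear codes.

Our tasks are very large, and we have not optimized their size. We also do not settle two further questions. One is whether the gain of the Master node is bounded when the number of rounds may depend on the task. The other is whether the hierarchy persists when every output needs an independent value from every file.

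\appendices

\section{Converse Proof of Theorem \ref{th:step}}\label{app:step}

From a cheap protocol for $\mc T'$ we extract a protocol for $\mc T$ that uses private randomness. Its first unrestricted round reveals so little that it can be compressed into a preliminary round.

\subsection{From Information to Bits}

Consider $\mc T$ with values $Y=(Y_1,\ldots,Y_N)$ of length $T$. A \emph{randomized informed protocol} also has a public variable $\Sigma$ and private variables $G^1,\ldots,G^K$, with $Y,\Sigma,G^1,\ldots,G^K$ independent. Each message of node $k$ is a function of $Y_{\mc N_k},\Sigma,G^k$ and the earlier rounds. The event that the first $i-1$ rounds give a specified transcript is an intersection of $K$ events, the $k$-th involving only $(Y_{\mc N_k},\Sigma,G^k)$. This gives the usual product property:
\begin{quote}
(P) Given $(Y,\Sigma,\Pi_{<i})$, the variables $G^k$ are independent, and the law of $G^k$ depends only on $(Y_{\mc N_k},\Sigma,\Pi_{<i})$.
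\end{quote}

\begin{Lemma}\label{lem:compress}
Let $\mc T$ be $(\nu,\mu,\gamma)$-hard. Suppose that a randomized informed protocol consists of rounds with transcript $\Pi^{\mathrm{pre}}$ followed by $\nu$ more rounds, and that $I(Y;\Pi^{\mathrm{pre}}|\Sigma)<\gamma T$. Then
\begin{equation}\label{eq:infocost}
I(Y;\Pi\mid\Sigma)+\sum_kH(Y_{\mc W_k}\mid\Pi,\Sigma,Y_{\mc M_k})\ge\mu T .
\end{equation}
\end{Lemma}

\begin{proof}
We use two standard facts about $n$ independent copies of a pair $(S,S')$ and a uniformly random map $\chi$ of the sequences $S^n$ into bins, at rate $r$ bits per copy. If $r<H(S|S')$, the expected total variation distance of $(\chi(S^n),S'^n)$ from a uniform bin index paired with an independent $S'^n$ tends to zero \cite{OSRB}. If $r>H(S|S')$, then $S^n$ can be recovered from $(\chi(S^n),S'^n)$ with vanishing error \cite{SW}.

We simulate $n$ independent runs, with $\Sigma^n$ as shared randomness. Order the messages by round, and by sender within a round. Let $S$ be a message of node $k$ in round $i$, and let $S^-$ consist of $\Sigma$ and all messages before it. By (P), the law of $S$ given $(Y,S^-)$ depends only on $(Y_{\mc N_k},\Sigma,\Pi_{<i})$. Fix $\varepsilon>0$ and take independent public random maps $\chi,\chi'$ of rates
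\[
\max\{0,\,H(S|Y,S^-)-\varepsilon\}\qquad\text{and}\qquad I(S;Y|S^-)+2\varepsilon .
\]
A uniform value for $\chi(S^n)$ is drawn publicly. Node $k$ samples $S^n$ from its conditional law, further conditioned on this value, and sends $\chi'(S^n)$. If the value has probability zero, the node acts arbitrarily. It needs no message of the current round. After the round, everyone decodes the sequences in order from their two bin indices and the sequences decoded before. The decoded sequences serve as the history for later rounds.

By the first fact, each sampling step changes the joint law by $o(1)$ in total variation. The two rates add up to more than $H(S|S^-)$, so by the second fact each decoding step fails with probability $o(1)$. There are finitely many steps. Hence $Y^n$, $\Sigma^n$ and the decoded transcript are within $o(1)$ of $n$ true runs. Their alphabets have size $2^{O(n)}$, so the total equivocation is at most $n$ times the sum in \eqref{eq:infocost}, plus $o(n)$.

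Make all randomness public, which cannot increase the equivocation, and fix its best value. The result is an informed protocol for values of length $nT$. By the chain rule, its preliminary rounds have $n(I(Y;\Pi^{\mathrm{pre}}|\Sigma)+O(\varepsilon))$ bits, and it has $n(I(Y;\Pi|\Sigma)+O(\varepsilon))$ bits in all. For small $\varepsilon$ and large $n$, hardness applies. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Extracting a Protocol for $\mc T$}

From now on, lengths and entropies are measured in units of $DT$ bits. Put
\[
\zeta=\min\Big\{\frac\gamma4,\ \frac{\gamma_0g}{1+F\tau g}\Big\},\qquad\gamma'=D\zeta .
\]
Suppose that $\mc T'$ is not $(\nu+1,m\mu/4,\gamma')$-hard. Then, for some $T$, an informed protocol for $\mc T'$ has cost less than $F\mu/4$. Its transcript $\Pi$ consists of a preliminary part $\Pi_0$ of length at most $\zeta$, a round $\Pi_1$, and $\nu$ further rounds.

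Let $W_f$ be the collection of all values of direction $f$, and let $W=(W_1,\ldots,W_F)$. Let $b_f$ be the total length sent by the workers of direction $f$, and $q_f$ their total equivocation. The $W_f$ are independent, so $\sum_fI(W_f;\Pi)\le|\Pi|$. Therefore
\begin{equation}\label{eq:avg}
\sum_f\big(I(W_f;\Pi)+b_f+q_f\big)<F\mu/2 .
\end{equation}

Fix $f\in[F]$ and $j\in[g]$. Split the values of $\mc T'$ into the following independent parts.
\begin{itemize}
\item For $e\in[N]$, $Y_e=(v(f,\ell,e,j))_\ell$. Each $Y_e$ has length one unit.
\item $\Sigma$ is the rest of $W_f$.
\item For $a\in\mc P$, $G_a$ consists of the values on all lines of directions $f'\ne f$ that lie in the slice $\{z:z_f=a\}$.
\end{itemize}
Call a node \emph{internal to $a$} if it is an owner whose point lies in this slice, or a worker of a direction $f'\neq f$ whose line lies in it. Every node is either internal to one position or a worker of direction $f$. The construction gives two facts.
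\begin{enumerate}
\item[(i)] The encoder of a node internal to $a=(e,k,j')$ sees only values in $G_a$ and in $(v(f,\ell,e,j'))_\ell$. The latter collection is $Y_e$ if $j'=j$, and is part of $\Sigma$ otherwise.
\item[(ii)] The encoder of worker $(f,\ell,k,j')$ sees only its keys and the value that it needs. The keys lie both in $G^k\triangleq(G_a)_{a\in\mc P_k}$ and in $W_{\mc Z_f}$. The needed value lies in $Y_{\mc W_k}$ if $j'=j$, and in $\Sigma$ otherwise.
\end{enumerate}
Let \emph{cluster $k$} consist of the workers $(f,\cdot,k,\cdot)$ and the nodes internal to positions in $\mc P_k$. By (i) and (ii), its encoders see only $(Y_{\mc N_k},\Sigma,G^k)$. Viewing cluster $k$ as node $k$, we obtain a randomized informed protocol for $\mc T$ with transcript $\Pi$.

We now bound its equivocation. Let $\mc W_k=\{e\}$, and let $G'$ be $G^k$ without $G_{(e,k,j)}$. Condition on $(\Sigma,Y_{\mc M_k})$, and let $G''$ consist of all values outside $(G',\Sigma,Y_{\mc M_k})$. Then $G''$ contains $Y_e$ and is independent of $G'$. By (i) and (ii), only the workers $(f,\cdot,k,\cdot)$ can see parts of both $G'$ and $G''$.

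Reveal the messages one at a time. A message computed from one side and the past does not increase the conditional mutual information between the two sides. Any other message increases it by at most its length. Hence $I(Y_e;G'|\Pi,\Sigma,Y_{\mc M_k})$ is at most the length sent by the workers $(f,\cdot,k,\cdot)$.

Moreover, $G'$ contains everything held by the workers $(f,\cdot,k,j)$, which together need $Y_e$. So $H(Y_e|\Pi,G')$ is at most their total equivocation. Adding these two bounds, summing over $k$, and using $I(Y;\Pi|\Sigma)\le I(W_f;\Pi)$, we get
\begin{equation}\label{eq:extract}
I(Y;\Pi\mid\Sigma)+\sum_kH(Y_{\mc W_k}\mid\Pi,\Sigma,Y_{\mc M_k})\le I(W_f;\Pi)+b_f+q_f .
\end{equation}

\subsection{The Information in the First Round}

Let $b_{f,j}$ be the length sent by the workers $(f,\cdot,\cdot,j)$, so that $\sum_jb_{f,j}=b_f$. Let $\Pi_1^k$ be the part of $\Pi_1$ sent by cluster $k$, with these workers left out. By (P),
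\begin{equation}\label{eq:first}
I(Y;\Pi_0,\Pi_1\mid\Sigma)\le\zeta+b_{f,j}+\sum_kI(Y_{\mc N_k};\Pi_1^k\mid\Pi_0,\Sigma).
\end{equation}
For $a=(e,k,j)\in\mc P_k$ define the independent variables
\[
S_a=(G_a,Y_e),\qquad O_a=\big(\Sigma,\ Y_{\mc N_k\setminus\{e\}},\ (G_{a'})_{a'\in\mc P_k\setminus\{a\}}\big).
\]
By (i) and (ii), $\Pi_1^k$ has three parts.
\begin{itemize}
\item The nodes internal to $a$ send a function $X_a$ of $(S_a,\Pi_0)$.
\item The other internal nodes send a function of $(O_a,\Pi_0)$.
\item The workers send a string $\Psi_a=\psi_a(\tilde G_a,O_a,\Pi_0)$ of length at most $b_f$, where $\tilde G_a$ is the part of $G_a$ that lies in $W_{\mc Z_f}$.
\end{itemize}
Put $c_{f,a}=I(Y_e;\Pi_0,X_a,\Psi_a,O_a)$. Expand the last terms of \eqref{eq:first} by the chain rule over $e\in\mc N_k$. The term for $e$ is at most $c_{f,(e,k,j)}$, so
\begin{equation}\label{eq:first2}
I(Y;\Pi_0,\Pi_1\mid\Sigma)\le\zeta+b_{f,j}+\sum_k\sum_{e\in\mc N_k}c_{f,(e,k,j)} .
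\end{equation}

Now let $f$ and $j$ vary, so that these objects are defined for every $f\in[F]$ and $a\in\mc P$. For each pair $(f,a)$, draw $O'_{f,a}$ from the conditional law of $O_a$ given $(S_a,\Pi_0)$. Make these draws independently given $W$. Define
\[
\Omega=\big(\Pi_0,(O'_{f,a})_{f,a}\big),\qquad X=(\Pi_1,\Omega),\qquad U_f=\big(\psi_a(\tilde G_a,O'_{f,a},\Pi_0)\big)_{a\in\mc P}.
\]
Then $U_f$ is a function of $(W_{\mc Z_f},\Omega)$, and $H(U_f)\le\tau gb_f$.

The triple $(S_a,\Pi_0,O'_{f,a})$ has the same law as $(S_a,\Pi_0,O_a)$, and $X_a$ is part of $\Pi_1$. Hence $c_{f,(e,k,j)}\le I\big((v(f,\ell,e,j))_\ell;X,U_f\big)$. For fixed $k$, different pairs $(e,j)$ refer to independent parts of $W_f$. Therefore
\begin{equation}\label{eq:capture}
\sum_{a\in\mc P}c_{f,a}\le K\,I(W_f;X,U_f).
\end{equation}
Since $O_a$ and $S_a$ are independent, $I(O'_{f,a};W|\Pi_0)=I(O_a;S_a|\Pi_0)\le H(\Pi_0)\le\zeta$. The draws are independent given $W$, so
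\[
I(\Omega;W)\le(1+F\tau g)\zeta\le\gamma_0g,\qquad I(X;W)\le F\mu/4+\gamma_0g\le\Gamma\Lambda g .
\]
The last step uses $F=\tau\Lambda g$ and \eqref{eq:Gamma}. Thus \eqref{eq:budget} holds with $u=g$.

\subsection{Choice of the Direction}

By Theorem \ref{th:lock}, at most $F/2$ directions satisfy \eqref{eq:served}. By \eqref{eq:avg}, fewer than $F/2$ directions have $I(W_f;\Pi)+b_f+q_f\ge\mu$. Choose a direction $f$ in neither set.

Then $H(U_f)\le\tau g\mu\le\Gamma g$, so the second condition in \eqref{eq:served} must fail, and $I(W_f;X,U_f)<g/\Gamma$. Average \eqref{eq:first2} over $j$ and use \eqref{eq:capture}. For some $j$,
\[
I(Y;\Pi_0,\Pi_1\mid\Sigma)\le\zeta+\frac\mu g+\frac K\Gamma\le\frac{3\gamma}4 .
\]
Only $\nu$ rounds follow $(\Pi_0,\Pi_1)$. By Lemma \ref{lem:compress}, the left side of \eqref{eq:extract} is at least $\mu$. Its right side is less than $\mu$ by the choice of $f$. This contradiction proves Theorem \ref{th:step}. \hfill$\square$

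\section{An Information Inequality}\label{app:ineq}

\begin{Lemma}\label{lem:ineq}
Let $A,B_1,\ldots,B_R,C_1,\ldots,C_M$ be independent, and write $\bB=(B_r)_r$ and $\bC=(C_i)_i$. Let $X$ be arbitrary, $\Omega$ a function of $X$, and $U_r$ a function of $(A,B_r,\Omega)$. Put $\beta=\sum_rH(U_r)$ and $\omega=I(\Omega;A,\bB,\bC)$. For every integer $P\ge1$,
\begin{align}\label{eq:ineq}
\frac1R\sum_rI(U_r;X\mid B_r,\Omega)\le{}&\frac{I(A;X|\bB)}R+\frac\beta{PR}+\frac{(P+1)^R(\beta+\omega)}M+2P\omega\nonumber\\
&+I(X;A)+I(X;\bC)+\frac1{RM}\sum_{r,i}I(A;B_r\mid X,C_i).
\end{align}
\end{Lemma}

\begin{proof}
Write $I_\Omega$ for mutual information conditioned also on $\Omega$, and $\bB_{-r}$ for $\bB$ without $B_r$. By independence,
\begin{equation}\label{eq:near}
I_\Omega(\bB_{-r};A,B_r)\le I(\bB_{-r};\Omega\mid A,B_r)\le\omega .
\end{equation}

\emph{Step 1: auxiliary variables.} We define $V_1,\ldots,V_R$ in turn. Put $S_r=(V_1,U_1,\ldots,V_r,U_r)$, with $S_0$ empty, and $E_r=(\bB_{-r},S_{r-1})$. Draw $E_r^1,\ldots,E_r^P$ from the conditional law of $E_r$ given $(A,B_r,\Omega)$. Given this triple, the draws are independent of each other and of everything defined earlier. By the chain rule,
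\[
\sum_{i=0}^{P-1}I_\Omega(U_r;E_r^{i+1}\mid B_r,E_r^1,\ldots,E_r^i)\le H(U_r).
\]
Choose the $i$ with the smallest term and set $V_r=(E_r^1,\ldots,E_r^i)$. Replacing $E_r^{i+1}$ by $E_r$ does not change the joint law in that term. Hence
\begin{equation}\label{eq:pin}
I_\Omega(U_r;E_r\mid B_r,V_r)\le H(U_r)/P .
\end{equation}

\emph{Step 2: the size of $V_r$.} The variable $S_{r-1}$ is generated from $(A,\bB_{-r},\Omega)$. So $I_\Omega(E_r;B_r|A)\le\omega$ by \eqref{eq:near}. Since $V_r$ consists of at most $P$ conditionally independent copies of $E_r$,
\begin{equation}\label{eq:V1}
I_\Omega(V_r;B_r\mid A)\le P\omega .
\end{equation}
Let $s_r=I_\Omega(V_r;A,B_r)$. This also equals the information, given $\Omega$, that $V_r$ carries about all variables defined before it. By \eqref{eq:near} and the chain rule, $I_\Omega(E_r;A,B_r)\le\omega+\beta+\sum_{r'<r}s_{r'}$, and $s_r$ is at most $P$ times this. By induction, $\omega+\beta+\sum_{r'\le r}s_{r'}\le(P+1)^r(\beta+\omega)$. In particular,
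\begin{equation}\label{eq:V2}
s_r\le(P+1)^R(\beta+\omega).
\end{equation}

\emph{Step 3: $V_r$ says little about $X$.} We have $I_\Omega(V_r;X|B_r)\le I_\Omega(V_r;X)+I(V_r;B_r|X)$. By construction and \eqref{eq:V1}, $I_\Omega(V_r;B_r,X,\bC\mid A)\le P\omega$. Therefore, for every $i$,
\begin{align*}
I_\Omega(V_r;X)&\le I(X;A)+P\omega,\\
I(V_r;B_r|X)&\le I(V_r;C_i|X)+I(V_r;B_r|X,C_i)\\
&\le I(V_r;C_i|X)+I(A;B_r|X,C_i)+P\omega .
\end{align*}
The $C_i$ are independent, so
\[
\sum_iI(V_r;C_i|X)\le\sum_iI(V_r,X;C_i)\le I(V_r,X;\bC)\le I(X;\bC)+s_r .
\]
Averaging over $i$ gives
\begin{equation}\label{eq:V3}
I_\Omega(V_r;X|B_r)\le I(X;A)+I(X;\bC)+2P\omega+\frac{s_r}M+\frac1M\sum_iI(A;B_r|X,C_i).
\end{equation}

\emph{Step 4: telescoping.} Put $\pi_r=I_\Omega(A;X|\bB,S_r)\ge0$, and note that $\pi_0\le I(A;X|\bB)$. The pair $(V_r,U_r)$ is generated from $(A,B_r,\Omega)$, so
\[
\pi_{r-1}=I_\Omega(A,V_r,U_r;X\mid\bB,S_{r-1})\ge I_\Omega(U_r;X\mid B_r,E_r,V_r)+\pi_r .
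\]
Together with \eqref{eq:pin}, this yields
\begin{align*}
I_\Omega(U_r;X|B_r)&\le I_\Omega(V_r;X|B_r)+I_\Omega(U_r;E_r|B_r,V_r)+I_\Omega(U_r;X|B_r,E_r,V_r)\\
&\le I_\Omega(V_r;X|B_r)+H(U_r)/P+\pi_{r-1}-\pi_r .
\end{align*}
Average over $r$, and apply \eqref{eq:V3} and \eqref{eq:V2}.
\end{proof}

Inequality \eqref{eq:ineq} is linear in its information terms. It therefore remains true when all terms are conditioned on a variable $Z$ that is independent of $(A,\bB,\bC)$ and on which the $U_r$ may also depend.

\section{Converse Proof of Theorem \ref{th:lock}}\label{app:lock}

We use the notation of Section \ref{sec:lock}. A \emph{configuration} consists of the following.
\begin{itemize}
\item Independent variables $W_p$, one for each full path $p$, and $W^0_x$, one for each leaf $x$. The variable $W_p$ sits on the leaf $x(p)$, and $W^0_x$ sits on $x$. Their collection is $W$.
\item A variable $X$ and a function $\Omega$ of $X$.
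\item For each full path $p$, a function $U_p$ of $\Omega$, the variables on the known leaves of $p$, and the variables on $x(p)$ other than $W_p$.
\end{itemize}
For a vertex $x$, let $\overline W_x$ be the collection of variables at or below $x$. For any path $p$, let $Z_p$ be the collection of variables on its known leaves.

\subsection{Not All Paths Have Short Summaries}

\begin{Lemma}\label{lem:all}
Let $\gamma_1=1/(8P+8)$. There is no configuration and $u>0$ such that $I(X;W)\le\Theta\Lambda u$, $I(\Omega;W)\le\gamma_1u$, and every full path $p$ has $H(U_p)\le\Theta u$ and $I(W_p;X,U_p)\ge u$.
\end{Lemma}

\begin{proof}
Suppose otherwise, and measure entropies in units of $u$. We often use the following fact: if $S$ is independent of $(Z,Z')$, then $I(S;X|Z,Z')\ge I(S;X|Z)$ for any $X$. We prove by induction on $h=0,\ldots,d$ that every path $p$ of length $d-h$ satisfies
\begin{equation}\label{eq:ind}
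I(\overline W_{x(p)};X\mid Z_p)\ge(1+h\delta)\lambda^h .
\end{equation}
For $h=d$ this gives $I(X;W)>\Theta\Lambda$, a contradiction.

For $h=0$, condition on $Z_p$ and on the other variables on $x(p)$. Then $U_p$ becomes a function of $X$. So the left side of \eqref{eq:ind} is at least $I(W_p;X,U_p)\ge1$.

Assume \eqref{eq:ind} for some $h<d$, and put $\rho=(1+h\delta)\lambda^h\le2\Theta\lambda^h$. Fix a path $p$ of length $d-h-1$, and let $x=x(p)$. From here on, all information quantities are conditioned on $Z_p$. For $\mc I\subseteq\mc J$ let
\[
\varphi(\mc I)=I\big(X;(\overline W_{xy})_{y\in\mc E_{\mc I}}\big).
\]
We must show that $\varphi(\mc J)\ge\lambda\rho+\delta\lambda^{h+1}$.

\emph{Step 1: $\varphi$ follows the source, up to a slack.} Let $j\notin\mc I$. For each $y\in\mc F(j,\mc I)$, extend $p$ by the rule $(\mc S(j,\mc I),y)$. The induction hypothesis for these paths, the chain rule and \eqref{eq:Fsize} give
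\[
\varphi(\mc I\cup\{j\})-\varphi(\mc I)\ge\rho\,|\mc F(j,\mc I)|\ge n\rho\big(t(\mc I\cup\{j\})-t(\mc I)-\eta\big).
\]
Thus $\varphi(\mc I)-n\rho(t(\mc I)-|\mc I|\eta)$ is nondecreasing in $\mc I$ and vanishes at $\mc I=\emptyset$. It follows that, for all $\mc I$,
\begin{equation}\label{eq:slack}
|\varphi(\mc I)-n\rho\,t(\mc I)|\le\sigma,\qquad\text{where }\ \sigma=\varphi(\mc J)-n\rho\big(t(\mc J)-2J\eta\big).
\end{equation}
Let $A$, $B_r$ and $C_i$ be the collections $(\overline W_{xy})_{y\in\mc E_j}$ for $j=\sa$, $\sfb_r$ and $\sfc_i$, respectively. They are independent, so
\[
I(A;B_r|X,C_i)=\varphi(\{\sa,\sfb_r,\sfc_i\})-\varphi(\{\sa,\sfc_i\})-\varphi(\{\sfb_r,\sfc_i\})+\varphi(\{\sfc_i\}).
\]
The same combination of values of $t$ is zero by \eqref{eq:source}. Also, $t$ vanishes on singletons and on $\{\sfc_1,\ldots,\sfc_M\}$. Hence \eqref{eq:slack} gives
\begin{equation}\label{eq:small}
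\begin{gathered}
I(X;A)\le\sigma,\qquad I(X;B_r)\le\sigma,\qquad I(X;\bC)\le\sigma,\\
I(A;B_r|X,C_i)\le4\sigma,\qquad I(A;X|\bB)\le n\rho\kappa+2\sigma .
\end{gathered}
\end{equation}

\emph{Step 2: $R$ groups of summaries.} Order $\mc J$ as $j_1,\ldots,j_J$, and let $\mc F^*=\bigcup_i\mc F(j_i,\{j_1,\ldots,j_{i-1}\})$. Decoding in this order shows that $(\mc E\setminus\mc F^*,y)$ is a rule for every $y\in\mc F^*$. By \eqref{eq:Fsize},
\[
|\mc F^*|\ge n(t(\mc J)-J\eta)\ge\lambda(1-2J\eta)=\lambda\Big(1-\frac1{2d}\Big).
\]
For $r\in[R]$, consider the full paths
\[
p'=\Big(p,\ (\mc S(\sfb_r,\{\sa\}),y_0),\ (\mc E\setminus\mc F^*,y_1),\ldots,(\mc E\setminus\mc F^*,y_h)\Big)
\]
with $y_0\in\mc F(\sfb_r,\{\sa\})$ and $y_1,\ldots,y_h\in\mc F^*$. Their number $\Delta$ does not depend on $r$. Since $\eta\le\kappa/2$ and $(1-\frac1{2d})^h\ge\frac12$,
\begin{equation}\label{eq:Delta}
\Delta\ge n\kappa\lambda^h/4,\qquad\text{and hence}\qquad\Delta\ge1,\quad n\rho\kappa\le8\Theta\Delta .
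\end{equation}
Let $D_r$ collect the variables $W_{p'}$ of these paths, and let $U_r$ collect their summaries $U_{p'}$. Write $B_r=(D_r,B_r')$. No such path has the end of another among its known leaves. So, given $Z_p$, the variable $U_r$ is a function of $(A,B_r',\Omega)$. Also $H(U_r)\le\Theta\Delta$.

Put $\omega=I(\Omega;A,\bB,\bC)\le\gamma_1$. By independence,
\begin{align*}
\Delta\le I(D_r;X,U_r\mid B_r')&\le I(X;B_r)+I(U_r;D_r,X\mid B_r',\Omega)\\
&\le\sigma+I(A;D_r\mid B_r',\Omega)+I(U_r;X\mid B_r,\Omega)\\
&\le\sigma+\omega+I(U_r;X\mid B_r,\Omega).
\end{align*}

\emph{Step 3: the slack is large.} Apply Lemma \ref{lem:ineq} with $\beta\le R\Theta\Delta$. Using \eqref{eq:small}, \eqref{eq:Delta} and the values of $R$, $P$ and $M$, we obtain
\[
\Delta-\sigma-\omega\le\Big(\frac\Delta4+\frac{2\sigma}R\Big)+\frac\Delta8+\Big(\frac\Delta8+\omega\Big)+2P\omega+6\sigma .
\]
So $\Delta/2\le8\sigma+(2P+2)\omega\le8\sigma+\Delta/4$. Therefore $\sigma\ge\Delta/32\ge n\kappa\lambda^h/128$.

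Finally, $n(t(\mc J)-2J\eta)\ge\lambda-3nJ\eta$, and our choice of $\eta$ gives $6\Theta J\eta\le\kappa/256$. By the definition of $\sigma$,
\[
\varphi(\mc J)\ge\lambda\rho-6\Theta J\eta\,n\lambda^h+\frac{n\kappa\lambda^h}{128}\ge\lambda\rho+\frac{n\kappa\lambda^h}{256}\ge\lambda\rho+\delta\lambda^{h+1},
\]
where the last step uses $\lambda\le nJ$. This completes the induction.
\end{proof}

\subsection{Choice of the Multiplicities}

Put $\gamma_0=\gamma_1/(2\Gamma)$. Call a set $\mc A$ of full paths \emph{servable} if some configuration and some $u>0$ satisfy \eqref{eq:budget}, together with $H(U_p)\le\Gamma u$ and $I(W_p;X,U_p)\ge u/\Gamma$ for every $p\in\mc A$. We may take $U_p$ to be constant for $p\notin\mc A$. We claim that some rational probability distribution $\varpi$ on the full paths has $\varpi(\mc A)\le1/2$ for every servable $\mc A$.

There are finitely many paths and finitely many sets, so this is a statement about the value of a finite matrix game with entries $0$ and $1$. Such a game has rational optimal strategies. If the claim fails, the minimax theorem gives a distribution on servable sets that contains each path with probability greater than $1/2$.

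For each servable $\mc A$, fix a configuration with its unit $u_{\mc A}$. Choose integers $n_{\mc A}\ge0$ such that the numbers $n_{\mc A}u_{\mc A}$ are nearly proportional to this distribution. With $\bar u=\sum_{\mc A}n_{\mc A}u_{\mc A}$, we can ensure that $\sum_{\mc A\ni p}n_{\mc A}u_{\mc A}\ge\bar u/2$ for every $p$. Take $n_{\mc A}$ independent copies of each configuration and concatenate corresponding variables. Entropies add, so the resulting configuration satisfies
\[
I(X;W)\le\Gamma\Lambda\bar u,\quad I(\Omega;W)\le\gamma_0\bar u,\quad H(U_p)\le\Gamma\bar u,\quad I(W_p;X,U_p)\ge\frac{\bar u}{2\Gamma}
\]
for all $p$. Since $\Theta=2\Gamma^2$, this contradicts Lemma \ref{lem:all} with $u=\bar u/(2\Gamma)$. The claim follows.

Let $F_0$ be a common denominator of $\varpi$. For a multiple $F$ of $F_0$, build the lock of Section \ref{sec:lock} with $F_p=F\varpi(p)$. Take any variables as in Theorem \ref{th:lock}, and let $\mc A$ be the set of types that have a message satisfying \eqref{eq:served}. For each $p\in\mc A$, use one such message as $W_p$ and its summary as $U_p$. Let $W_p$ and $U_p$ be constant for the other paths, and put the remaining messages on each leaf $x$ into $W_x^0$. This is a configuration, so $\mc A$ is servable. The number of messages satisfying \eqref{eq:served} is therefore at most $F\varpi(\mc A)\le F/2$. \hfill$\square$

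\end{document}
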